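\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title[Inverting random Riemann sums]{Small singular values of random lower
triangular matrices with nonzero mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random lower triangular matrix with nonzero mean is a noisy discretization of
the Volterra operator. We ask how much noise its inverse can tolerate. Let the
entries be $1+\eps\xi_{ij}$, with $\xi_{ij}$ iid from a fixed real, standardized,
subgaussian law and $\eps$ depending on the size $N$. When $N\eps^4\to0$, we show
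that the least singular value is asymptotic in probability to an explicit function
of $c=N\eps^2$, which equals $1/2$ at $c=0$ and behaves like $e^{-c}/\sqrt{6ec}$ for
large $c$. This range is sharp. When $N\eps^4$ has a finite positive limit, the
rescaled smallest singular values have a universal random limit, described by
Brownian motion on positive definite matrices of large dimension. We also find the
limiting singular value distribution when $c$ has a finite positive limit, and the
exponential rates for a fixed noncentered Gaussian law.
\end{abstract}
\maketitle

\section{Introduction}

An $N\times N$ matrix of independent real standard Gaussians has condition number
of order $N$. Deleting the entries above the diagonal changes this completely:
Viswanath and Trefethen \cite{VT} proved that the condition number becomes
$(2+o(1))^N$. The abundance of small singular values is also visible in the
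limiting law of the squared singular values of a centered triangular matrix. That
law was found by Dykema and Haagerup \cite{DH}, and its density blows up like
$1/(x\log^2x)$ at the origin \cite{Ch}.

Pascoe and Yadav \cite{PY} showed that a triangular matrix with nonzero mean acts
as a random Riemann sum, and converges to a multiple of the Volterra operator
$Vf(x)=\int_0^xf(t)\,dt$. They allow the mean and variance to depend on $N$. Their
results concern the large singular values, and their simulations suggest that the
small ones resemble those of a centered matrix. But if a matrix integrates, its
inverse ought to differentiate, and the inverse of the noiseless Riemann sum is a
difference quotient of norm about $2N$. How much noise does it take to destroy this
bound, and what replaces it?

Let $\xi$ be a real subgaussian random variable with mean $0$ and variance $1$,
whose law does not depend on $N$. Let $\xi_{ij}$ be independent copies of $\xi$,
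and let $\mu_N,\sigma_N>0$. Define lower triangular matrices by
$$(X_N)_{ij}=\frac{\mu_N+\sigma_N\xi_{ij}}{N},\qquad (T_N)_{ij}=\frac1N
\qquad(1\le j\le i\le N).$$
Throughout the paper,
$$\eps=\frac{\sigma_N}{\mu_N},\qquad c_N=N\eps^2,\qquad A=\frac{N}{\mu_N}X_N,$$
and $\lambda_1\le\dots\le\lambda_N$ are the eigenvalues of $A^*A$. Thus
$A_{ij}=1+\eps\xi_{ij}$ for $j\le i$, and
$\|X_N^{-1}\|=N\mu_N^{-1}\lambda_1^{-1/2}$. For $c\ge0$ put
$$\Lambda(c)=\sup_{0<q<1}\ \frac{1-q^2}{4}\exp\Big(-\frac{4c}{q(1+q)}\Big).$$

\begin{thm}[Deterministic asymptotics]\label{det}
Suppose that $N\eps^4\to0$. Then, for every fixed $j$,
$$\lambda_j/\Lambda(c_N)\to1\quad\text{in probability.}$$
\end{thm}

The function $\Lambda$ decreases strictly from $\Lambda(0)=1/4$, and
$\Lambda(c)\sim e^{-2c}/(6ec)$ as $c\to\infty$. For instance, take $\mu_N=1$. Then
$\|X_N^{-1}\|\sim2N$ if $\sigma_N\ll N^{-1/2}$, whereas
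$$\|X_N^{-1}\|\sim\sqrt{6e}\;N^{3/2}\sigma_N\,e^{N\sigma_N^2}
\qquad\text{if }N^{-1/2}\ll\sigma_N\ll N^{-1/4}.$$
So the inverse can be as large as $\exp(N^{0.49})$ and still be determined up to a
factor $1+o(1)$, which depends on the entries only through their mean and variance.
We prove Theorem \ref{det} in Section \ref{secdet}.

At noise level $N^{-1/4}$ the answer becomes random. Let $W(t)$ be a real symmetric
$k\times k$ Brownian motion, with variance $t$ off the diagonal and $2t$ on it. Let
$Y_k$ solve the It\^o equation
$$dY_k=Y_k^{1/2}\,dW\,Y_k^{1/2},\qquad Y_k(0)=I_k.$$
Up to a deterministic scalar factor and the choice of time unit, this is Brownian
motion on positive definite matrices. Write $\ell_j(Y)$ for the $j$-th largest
eigenvalue of $Y$.

\begin{thm}[Random asymptotics]\label{ran}
For each $t>0$, the sequence $(\ell_j(Y_k(t))/k)_{j\ge1}$ converges in finite
dimensional distributions, as $k\to\infty$, to a sequence $(\chi_j(t))_{j\ge1}$.
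Each $\chi_j(t)$ is positive a.s., and the law of $\chi_1(t)$ has unbounded support.

If $N\eps^4\to\theta\in(0,\infty)$, then, in finite dimensional distributions,
$$\Big(\frac{\eps^2e^{-2c_N-6\theta}}{\lambda_j}\Big)_{j\ge1}
\longrightarrow(\chi_j(6\theta))_{j\ge1}.$$
\end{thm}

In particular, at this noise level $\lambda_1$ is not asymptotic to any
deterministic sequence. We prove Theorem \ref{ran} in Section \ref{secran}. The
complex analogue of the limit is known. It appears in work of Johansson \cite{Jo},
and it governs the largest singular values of long products of independent matrices
\cite{ABK,LWW,Ahn}.

To our knowledge, the results closest to these theorems are the exponential rates of
\cite{VT}, where the entries below the diagonal are symmetric about zero, and the
general spectral bounds of \cite{BBvH,BvH}. The latter allow an arbitrary mean, and
we use \cite{BvH} to reduce one case to Gaussian entries. Their errors, however, are
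additive and no smaller than a negative power of $N$, so they cannot resolve
$\lambda_1$ once $c_N\gg\log N$.

The idea of the proofs is to solve $k$ linear systems with matrix $A$ and Gaussian
right hand sides, and to follow the Gram matrix of the solutions row by row
(Section \ref{secsub}). Following the norm of one solution is the method of
\cite{VT}. Here the Gram determinant for large $k$ locates the edge of the spectrum,
high moments for $k=1$ exclude outliers, and a diffusion limit for fixed $k$ gives
Theorem \ref{ran}. The second step is inspired by the annealed spherical integrals
of Guionnet and Husson \cite{GH}. The third uses the principle of Olshanski and
Vershik \cite{OV} that the corners of an invariant random matrix determine its
extreme eigenvalues.

In the last section we look at the rest of the spectrum and at stronger noise. We
find the limiting distribution of the $\lambda_j$ when $c_N\to c\in(0,\infty)$. We
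find the exponential order of the small $\lambda_j$ when $\eps\to0$ and
$c_N\gg\log N$, provided $\xi$ is bounded or $\eps\log N\to0$. Finally we treat
Gaussian entries with a fixed nonzero mean and fixed variance.

\section{Forward substitution}\label{secsub}

Assume for now that $A$ is invertible. Let $B=\eps^2(AA^*)^{-1}$, which has
eigenvalues $b_j=\eps^2/\lambda_j$. Let $G$ be an $N\times k$ matrix of standard
Gaussians, independent of $A$. Denote the $n$-th rows of $G$ and $\eps A^{-1}G$,
written as columns, by $g_n$ and $u_n$. Put
$$M_n=I_k+\sum_{i\le n}u_iu_i^*,\qquad S_n=\sum_{i\le n}u_i,$$
so that $M_N=I_k+G^*BG$. We write $\E_G$ for the expectation over $G$ alone, and
$\E_n$ for the conditional expectation given the first $n$ rows of $A$ and $G$.

The first two lemmas hold over $\F=\R$ or $\mathbb C$. (Over $\mathbb C$, which is
needed only in Proposition \ref{gauss}, $M_N$ is the transpose of $I_k+G^*BG$.) The
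first is in the spirit of Barvinok's determinant estimators \cite{Ba}.

\begin{lemma}\label{avg}
Let $D_k=\E_G\det M_N$ and $D_0=1$. The sequence $D_k/k!$ is log-concave, and
\begin{equation}\label{gen}
\sum_{k\ge0}\frac{D_k}{k!}r^k=e^r\det(I+rB),\qquad
\E_G\Big|\log\frac{\det M_N}{D_k}\Big|\le C\log(2k).
\end{equation}
Moreover, for $k\le N$,
\begin{equation}\label{top}
0\le\log D_k-\sum_{j\le k}\log_+b_j\le k\log(N+1).
\end{equation}
\end{lemma}

\begin{proof}
We may take $B$ diagonal. By the Cauchy--Binet formula,
$$\det M_N=\sum_{|I|=|J|}|\det G_{I,J}|^2\prod_{i\in I}b_i .$$
Hence $D_k/k!=\sum_{j\le k}e_j(b)/(k-j)!$, where $e_j$ is the $j$-th elementary
symmetric polynomial. This gives the generating function and \eqref{top}. It also
exhibits $D_k/k!$ as a convolution of two log-concave sequences.

The ratio $Z=\det M_N/D_k$ is a convex combination of the variables
$|\det G_{I,J}|^2/|I|!$. Each of these is distributed as a product of independent
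gamma variables of mean one and shapes $i/2$, or $i$ in the complex case, with
$1\le i\le|I|$. A gamma variable of mean one and shape $a$ has expected logarithm at
least $-1/a$. By concavity, $\E_G\log Z\ge-2\sum_{i\le k}1/i$. Since
$\E_G\log_+Z\le\E_GZ=1$, the estimate follows.
\end{proof}

Write $d_n=A_{nn}=1+\delta_n$, and define
$$\zeta_n=M_{n-1}^{-1/2}\Big(g_n-\sum_{i<n}\xi_{ni}u_i\Big),\qquad
\beta_n=\eps^{-1}M_n^{-1/2}S_n,\qquad y_n=\eps^2|\beta_n|^2 .$$
The $n$-th equation of the linear system is
$d_nu_n+S_{n-1}=\eps M_{n-1}^{1/2}\zeta_n$. Therefore
\begin{equation}\label{rec}
M_{n-1}^{-1/2}u_n=\eps\,\frac{\zeta_n-\beta_{n-1}}{d_n},\qquad
M_{n-1}^{-1/2}S_n=\eps\,\frac{\zeta_n+\delta_n\beta_{n-1}}{d_n}.
\end{equation}

\begin{lemma}\label{geom}
Let $\mathbf v_n=(\eps\beta_{n-1},1)$ and
$\mathbf w_n=\mathbf v_n+(-\eps\zeta_n,\delta_n)$, both in $\F^{k+1}$. Then
$$\frac{\det M_n}{\det M_{n-1}}=\frac{|\mathbf w_n|^2}{|d_n|^2},\qquad
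y_n=\dist(\mathbf v_n,\F\mathbf w_n)^2 .$$
\end{lemma}

\begin{proof}
Put $u=M_{n-1}^{-1/2}u_n$ and $s=\eps\beta_{n-1}$. By \eqref{rec},
$\mathbf w_n=d_n(-u,1)$. The ratio of determinants is $1+|u|^2$. Also
$$y_n=(s+u)^*(I+uu^*)^{-1}(s+u)=\min_{a\in\F}\big(|s+u-au|^2+|a|^2\big),$$
and the expression being minimized is $|\mathbf v_n-(1-a)(-u,1)|^2$.
\end{proof}

We now return to real entries. Suppose that $\eps\to0$, and that $\xi$ is bounded or
$\eps\log N\to0$. This covers both main theorems. Then
$\max_n|\delta_n|\le\sqrt\eps$ with probability tending to one, and \emph{we
condition on this event until Proposition \ref{gauss}}. The matrix $A$ is then
invertible. The $\delta_n$ remain iid and independent of all other entries, the
variables $\delta_n/\eps$ are uniformly subgaussian, and
\begin{equation}\label{diag}
\E\delta_n=O(\eps^3),\qquad\E\delta_n^2=\eps^2+O(\eps^3).
\end{equation}

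Given the first $n-1$ rows, $\zeta_n$ is the image of
$(g_n,\xi_{n1},\dots,\xi_{n,n-1})$ under a matrix with orthonormal rows. So it is
conditionally centered, has covariance $I_k$, and has uniformly subgaussian
one dimensional marginals. The Hanson--Wright inequality \cite{RV} gives
\begin{equation}\label{hw}
\E_{n-1}\big||\zeta_n|^2-k\big|^p\le C_pk^{p/2}\qquad(p\ge1).
\end{equation}
All our formulas come from the function
$$h(\kappa)=2\log\frac{1+q}{2},\qquad h'(\kappa)=\frac4{q(1+q)},\qquad
\text{where }q=\sqrt{1+4\kappa}.$$

\begin{lemma}\label{logdet}
Fix $\kappa_0$. If $\eps$ is small and $k\eps^2\le\kappa_0$, then
$$\E\big|\log D_k-Nh(k\eps^2)\big|\le C\big(\log(2k)+Nk\eps^4\big),$$
where $C$ depends only on $\kappa_0$ and the law of $\xi$. The same holds if all
$\delta_n$ are replaced by $0$.
\end{lemma}

\begin{proof}
Put $\kappa=k\eps^2$ and $\Delta=\eps^2\sqrt k$. At step $n$ write
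$$y=y_{n-1},\qquad z=\eps^2|\zeta_n|^2,\qquad
x=\eps^2\langle\beta_{n-1},\zeta_n\rangle,\qquad\delta=\delta_n.$$
Lemma \ref{geom} gives $y_n\le|\mathbf v_n-\mathbf w_n|^2=z+\delta^2$. Together with
\eqref{hw}, this shows that in every $L^p$
$$y=O(\kappa),\qquad z-\kappa=O(\Delta),\qquad x=O(\Delta),\qquad\delta=O(\eps).$$
By the same lemma,
$$y_n=1+y-\frac{(1+\delta+y-x)^2}{(1+\delta)^2+y+z-2x},\qquad
\log\frac{\det M_n}{\det M_{n-1}}=\log\Big(1+\frac{y+z-2x}{(1+\delta)^2}\Big).$$

Let $F(y,z,x,\delta)$ be either right hand side. On the convex set where $y,z\ge0$,
$x^2\le yz$ and $|\delta|\le1/2$, all derivatives of $F$ grow at most polynomially.
Since $F(0,0,0,\delta)=0$, the derivatives $\partial_\delta F$ and
$\partial_\delta^2F$ are $O(\kappa)$ in every $L^p$, uniformly in $\delta$. Expand
$F$ to first order in $\delta$, and then expand $F(y,z,x,0)$ to first order in
$(z-\kappa,x)$. The linear terms are martingale differences, apart from a term
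$O(\eps^3\kappa)$ coming from \eqref{diag}. As $\eps\kappa\le C\Delta$ and
$\eps^2\kappa=\Delta^2$, we obtain
\begin{equation}\label{step}
\begin{aligned}
y_n&=\phi(y_{n-1})+m_n+r_n,\qquad\phi(y)=\frac{\kappa(1+y)}{1+y+\kappa},\\
\log\frac{\det M_n}{\det M_{n-1}}&=\log(1+\kappa+y_{n-1})+m_n'+r_n'.
\end{aligned}
\end{equation}
Here $m_n,m_n'$ are martingale differences of $L^2$ norm $O(\Delta)$, and
$r_n,r_n'$ have $L^2$ norm $O(\Delta^2)$.

On $[0,\infty)$ we have $0\le\phi'\le\varrho:=\kappa_0^2/(1+\kappa_0)^2<1$. The
fixed point $y_*$ of $\phi$ satisfies $y_*(1+y_*)=\kappa$, so
$\log(1+\kappa+y_*)=h(\kappa)$. By contraction,
$\|y_n-y_*\|_2\le C(\varrho^n+\Delta)$. Linearize the first line of \eqref{step} at
$y_*$ and sum over $n$. This gives
$$(1-\phi'(y_*))\sum_{n<N}(y_n-y_*)=O(1+\sqrt N\Delta+N\Delta^2)\quad\text{in }L^1.$$
Linearizing and summing the second line now yields
$\E|\log\det M_N-Nh(\kappa)|\le C(1+N\Delta^2)$. Finally apply \eqref{gen}.
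\end{proof}

\section{Deterministic asymptotics}\label{secdet}

In the lemmas of this section we assume that $N\eps^4\to0$ and
$c_N\to c\in(0,\infty]$. Put
$$K=\frac1{N\eps^4}=\frac N{c_N^2},\qquad\tau_j=c_Ne^{2c_N}\lambda_j.$$
Thus $K\to\infty$. It will turn out to be the order of the number of eigenvalues
comparable to $\lambda_1$. On $(-c/4,\infty)$ define the strictly concave function
$$H(x)=\lim_{N\to\infty}\big(c_N^2h(x/c_N)-2c_Nx\big),$$
which is $-3x^2$ if $c=\infty$, and let $\Psi(x)=xe^{-H'(x)}$. The binomial series
gives
$$H'(-v)=6v+\sum_{j\ge3}\binom{2j}{j}c^{2-j}v^{j-1}\qquad(0\le v<c/4).$$
Hence $\log v-H'(-v)$ is strictly concave and tends to $-\infty$ at both ends of
$(0,c/4)$. Let $v_*$ be its maximizer, and put $s_*=-\Psi(-v_*)$. Then $\Psi$ is an
increasing analytic diffeomorphism from $(-v_*,\infty)$ onto $(-s_*,\infty)$, and
$\Psi'(-v_*)=0$. Since
$\Lambda(c_N)=\max_{0<\omega<1/4}\omega e^{-c_Nh'(-\omega)}$, the substitution
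$v=c_N\omega$ shows that
\begin{equation}\label{sstar}
c_Ne^{2c_N}\Lambda(c_N)\to s_*.
\end{equation}
If $c=\infty$, then $v_*=1/6$ and $s_*=1/(6e)$. Our goal is to prove that
$\tau_j\to s_*$.

Define an analytic function $f$ on $(-s_*,\infty)$ by
$f(\Psi(x))=H(x)+x-xH'(x)$. Then $f(0)=0$ and $f'(\Psi(x))=e^{H'(x)}$. By
differentiation,
\begin{align}
f(s)&=\max_{x>0}\big(H(x)+x\log(es/x)\big)&&(s>0),\label{leg1}\\
-f(-s)&=\max_{0\le v\le v_*}\big(-H(-v)+v\log(es/v)\big)&&(0<s<s_*).\label{leg2}
\end{align}
The maximizer in \eqref{leg2} is $v_s=sf'(-s)$, and $v_s<v_*$.

\begin{lemma}\label{bulk}
For every $s>0$,
$$f_N(s):=e^{-2c_N}s+\frac1K\sum_{j}\log\Big(1+\frac s{\tau_j}\Big)\to f(s)
\quad\text{in probability.}$$
Every subsequence has a further subsequence along which, almost surely,
$f_N'\to f'$ on $(0,\infty)$ and
$$\#\{j:\tau_j\le s\}=o(K)\ \text{ for }s<s_*,\qquad
\#\{j:\tau_j\le s\}\to\infty\ \text{ for }s>s_*.$$
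The same holds if all $\delta_n$ are replaced by $0$.
\end{lemma}

\begin{proof}
Take $r=Ke^{-2c_N}s$ in \eqref{gen}, so that $e^{Kf_N(s)}=\sum_kD_kr^k/k!$. For fixed
$x>0$ and $k=\lfloor xK\rfloor$, the error in Lemma \ref{logdet} is $O(\log K)$. By
Stirling's formula,
$$K^{-1}\log(D_kr^k/k!)\to H(x)+x\log(es/x)\quad\text{in probability.}$$
The left side is concave in $k$. The right side is strictly concave and has an
interior maximum. So the maximum over $k$ converges to \eqref{leg1}, and with
probability tending to one the terms of the series decay geometrically beyond some
$k=CK$. This proves the first claim.

Realize all the matrices on one probability space, and pass to a subsequence along
which $f_N(s)\to f(s)$ a.s.\ for all rational $s>0$. By concavity,
\begin{equation}\label{stj}
f_N'(s)=e^{-2c_N}+\frac1K\sum_j\frac1{s+\tau_j}\to f'(s)\qquad(s>0).
\end{equation}
Let $\pi_N$ put mass $1/K$ at each $\tau_j$. The measures $(1+\tau)^{-1}\pi_N$ have
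bounded mass. By compactness of $[0,\infty]$, each vague limit point $\pi$ of $\pi_N$
on $[0,\infty)$ satisfies
$$f'(s)=\text{constant}+\int\frac{\pi(d\tau)}{s+\tau}\qquad(s>0).$$
Since $f'$ is real analytic on $(-s_*,\infty)$, Stieltjes inversion gives
$\pi([0,s_*))=0$. Since $f''(\Psi(x))=H''(x)e^{H'(x)}/\Psi'(x)$ is unbounded as
$x\downarrow-v_*$, the point $s_*$ lies in the support of $\pi$. Both counting
statements follow.
\end{proof}

It remains to exclude $o(K)$ outliers below $s_*$. For this we need high moments
when $k=1$, in which case $M_N$ is a scalar.

\begin{lemma}\label{mom}
Let $k=1$. Assume either that
\begin{enumerate}
\item[(a)] $c<\infty$, $\xi$ is Gaussian, and all $\delta_n$ are replaced by $0$; or
\item[(b)] $c=\infty$.
\end{enumerate}
Then, uniformly in $0\le v\le v_*$,
$$\E\big(e^{-2c_N}M_N\big)^{vK/2}\le\exp\big(-\tfrac K2H(-v)+o(K)\big).$$
\end{lemma}

\begin{proof}
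The logarithm of the left side is convex in $v$ and vanishes at $0$, so it is enough
to treat a fixed $v>0$. Put $p=vK/2$ and $\omega=2p\eps^2=v/c_N$. Note that
$2c_Np=N\omega$. By \eqref{rec},
\begin{equation}\label{ratio}
\Big(\frac{M_n}{M_{n-1}}\Big)^p\le
\exp\Big(\frac{\omega(\zeta_n-\beta_{n-1})^2}{2d_n^2}\Big),\qquad
|\beta_n|\le\frac{|\zeta_n+\delta_n\beta_{n-1}|}{d_n}.
\end{equation}

\emph{Case (a).} The $\zeta_n$ are iid standard Gaussians, and $\omega<1/4$ for large
$N$. Let $a<1/2$ solve $a(1-a)=\omega$. Since $1-\omega-a=(1-a)^2$, a Gaussian
integral gives
$$\E\exp\big(\tfrac\omega2(\zeta_n-\beta)^2+\tfrac a2\zeta_n^2\big)
=(1-a)^{-1}e^{a\beta^2/2}\qquad(\beta\in\R).$$
So $(1-a)^nM_n^pe^{a\beta_n^2/2}$ is a supermartingale, and
$\E M_N^p\le(1-a)^{-N}=e^{-Nh(-\omega)/2}$. This is the claim.

\emph{Case (b).} Now $\eps^2\ll\omega\ll1$, $\log N\ll\eps^{-2}\ll N$, and
$N\omega=v\eps^{-2}$. As $N\omega^2=Kv^2$, we must show that
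\begin{equation}\label{goal}
\E M_N^p\le\exp\big(N\omega+(\tfrac32+o(1))N\omega^2\big).
\end{equation}
Define
\begin{align*}
Q_n&=\frac{(\zeta_n-\beta_{n-1})^2+(\zeta_n+\delta_n\beta_{n-1})^2}{2d_n^2}
-\frac{\beta_{n-1}^2}2\\
&=d_n^{-2}\big(\zeta_n^2-(1-\delta_n)\beta_{n-1}\zeta_n-\delta_n\beta_{n-1}^2\big).
\end{align*}
By \eqref{ratio}, and because $\beta_0=0$,
\begin{equation}\label{Q}
M_N^p\le\exp\Big(\omega\sum_{n\le N}Q_n\Big),\qquad
|\beta_n|\le|\zeta_n|+\sqrt\eps\,(|\beta_n|+|\beta_{n-1}|).
\end{equation}
In particular $\sum\beta_n^2\le(1+o(1))\sum\zeta_n^2$, by Minkowski's inequality.

We first prove a cruder bound. For fixed $\alpha\in(0,1)$ and large $N$, the last
inequality implies
$$\sum Q_n\le\sum Q_n',\qquad
Q_n'=(1+2\alpha)\zeta_n^2-\beta_{n-1}\zeta_n-\alpha\beta_{n-1}^2.$$
By subgaussianity and the Cauchy--Schwarz inequality,
$$\log\E_{n-1}e^{2\omega Q_n'}\le2\omega(1+2\alpha)+C\omega^2(1+\beta_{n-1}^2)
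-2\omega\alpha\beta_{n-1}^2\le2\omega(1+3\alpha).$$
Since $\alpha$ is arbitrary,
\begin{equation}\label{crude}
\E M_N^{2p}\le\exp\big(2N\omega+o(\eps^{-2})\big).
\end{equation}

Next fix $\gamma\in(0,1)$. Choose $R\ge1$ so that
$\E_{n-1}(|\zeta_n|-R)_+^2\le\gamma/2$ always holds, and let $\mathcal G$ be the event
$$\max_n|\zeta_n|\le\gamma/\eps,\qquad\sum\zeta_n^2\le(1+\gamma)N,\qquad
\sum(|\zeta_n|-R)_+^2\le\gamma N.$$
A union bound and Bernstein's inequality for conditionally subexponential martingale
differences give $\mathbb P(\mathcal G^c)\le\exp(-\eps^{-2}/C_\gamma)$. By
\eqref{crude} and Cauchy--Schwarz, $\E[M_N^p;\mathcal G^c]\le e^{N\omega}$ for
large $N$.

On $\mathcal G$ we have $|\beta_n|\le2\gamma/\eps$ by \eqref{Q}. By \eqref{rec}, the
coefficient of $\xi_{ni}$ in $\zeta_n$ then has modulus at most
$|u_i|M_{i-1}^{-1/2}\le4\gamma$. Hence the third and fourth conditional cumulants of
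$\zeta_n$ are $O(\gamma)$. Write $\beta=\beta_{n-1}$ and
$\psi_n=\log\E_{n-1}e^{\omega Q_n}$. We claim that on $\mathcal G$, for large $N$,
\begin{equation}\label{psi}
\psi_n\le\omega+\omega^2\Big(1+\tfrac12\beta^2+C\gamma(1+\beta^2)
+C(|\beta|-R)_+^2\Big),
\end{equation}
with $C$ independent of $\gamma$ and $R$.

To prove this, note that $\E_{n-1}Q_n=1+O(\eps^2(1+\beta^2))$ by \eqref{diag}, and
recall that $\eps^2=o(\omega)$. If $|\beta|\le2R$, then $Q_n$ is uniformly
subexponential, with conditional variance
$2+\beta^2+O(\gamma(1+\beta^2))+o(1)$. Expanding $\psi_n$ to second order in $\omega$
gives \eqref{psi}. Suppose instead that $2R<|\beta|\le2/\eps$. After centering, the
first of the three terms of $Q_n$ has subexponential norm $O(1)$. The second has
subgaussian norm $O(|\beta|)$, and the third has subgaussian norm
$O(\eps\beta^2)=O(|\beta|)$. H\"older's inequality gives
$\psi_n\le\omega+C\omega^2(1+\beta^2)$. Since $1+\beta^2\le8(|\beta|-R)^2$ here,
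\eqref{psi} follows again.

By \eqref{Q} and Minkowski's inequality, on $\mathcal G$ we have
$\sum\beta_n^2\le(1+2\gamma)N$ and $\sum(|\beta_n|-R)_+^2\le2\gamma N$. So
$\sum\psi_n\le N\omega+(\frac32+C\gamma)N\omega^2$ on $\mathcal G$. The variable
$\exp\sum(\omega Q_n-\psi_n)$ has mean one, and therefore
$$\E[M_N^p;\mathcal G]\le\exp\big(N\omega+(\tfrac32+C\gamma)N\omega^2\big).$$
As $\gamma$ is arbitrary and $N\omega^2\to\infty$, this proves \eqref{goal}.
\end{proof}

\begin{lemma}\label{noout}
In both cases of Lemma \ref{mom}, $\mathbb P(\tau_1\le s_1)\to0$ for every
$s_1\in(0,s_*)$.
\end{lemma}

\begin{proof}
Fix $s_1<s<s_2<s_*$. With $k=1$, put $a_p=\E_G(Ke^{-2c_N}M_N/2)^p/p!$ for integers
$p\ge0$. A Gaussian integral gives the identity of power series
\begin{equation}\label{bos}
\sum_pa_pz^p=\exp\big(\tfrac K2e^{-2c_N}z\big)\prod_j(1-z/\tau_j)^{-1/2}.
\end{equation}
Let $\Sigma_N=\sum_{p\le Kv_*/2}a_ps^p$. Lemma \ref{mom}, the bound $p!\ge(p/e)^p$,
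and \eqref{leg2} give $\E\Sigma_N\le\exp(-\frac K2f(-s)+o(K))$. By Markov's
inequality, $\mathbb P(\Sigma_N>K\E\Sigma_N)\le1/K$. So every subsequence has a
further subsequence along which, almost surely, the conclusions of Lemma \ref{bulk}
hold and
\begin{equation}\label{up}
\Sigma_N\le\exp\big(-\tfrac K2f(-s)+o(K)\big).
\end{equation}
It suffices to show that $\tau_1>s_1$ eventually, for each such outcome.

Delete from \eqref{bos} the factors with $\tau_j\le s_2$. Write the result as
$\sum_p\tilde a_pz^p=\exp(-\frac K2\tilde f_N(-z))$. Only $o(K)$ factors were
deleted, so $\tilde f_N'\to f'$ on $(0,\infty)$. By \eqref{stj}, the functions
$\tilde f_N'$ are locally uniformly bounded on $\mathbb C\setminus(-\infty,-s_2]$.
Vitali's theorem and $\tilde f_N(0)=0$ give
$$\tilde f_N(-s)\to f(-s),\qquad s\tilde f_N'(-s)\to v_s<v_*.$$
Thus the probability distribution proportional to $\tilde a_ps^p$ has mean
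$(v_s+o(1))K/2$. Fix $v\in(v_s,v_*)$. By Markov's inequality, the mass it gives to
$\{p\le Kv/2\}$ is bounded away from zero. Hence
$$\sum_{p\le Kv/2}\tilde a_ps^p=\exp\big(-\tfrac K2f(-s)+o(K)\big).$$

Suppose that $\tau_1\le s_1$, and let $l=\lfloor K(v_*-v)/2\rfloor$. The coefficient
of $z^l$ in the deleted factor $(1-z/\tau_1)^{-1/2}$ is at least $s_1^{-l}/(2l+1)$.
All factors in \eqref{bos} have nonnegative coefficients and constant term one, so
$$\Sigma_N\ge\frac{(s/s_1)^l}{2l+1}\sum_{p\le Kv/2}\tilde a_ps^p.$$
The first factor grows exponentially in $K$. For large $N$ this contradicts
\eqref{up}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{det}}]
Passing to subsequences, we may assume that $c_N\to c\in[0,\infty]$. If $c=0$, then
$\|A-NT_N\|=O(\eps\sqrt N)\to0$ in probability. The $j$-th smallest singular value of
$NT_N$ is $1/(2\cos\frac{j\pi}{2N+1})$, so $\lambda_j\to1/4=\lim\Lambda(c_N)$.

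Let $c>0$. By \eqref{sstar} we must show that $\tau_j\to s_*$. Lemma \ref{bulk} gives
the upper bound. Since $\tau_j\ge\tau_1$, Lemma \ref{noout} gives the lower bound if
$c=\infty$.

For $c<\infty$ we reduce the lower bound to case (a). Replacing the diagonal of $A$
by ones moves each singular value by at most $\sqrt\eps$. We then use the following
theorem of Brailovskaya and van Handel \cite[\S2.2.1]{BvH}. Let $Z=Z_0+\sum_iZ_i$ be
a self-adjoint $d\times d$ matrix, with $Z_0$ deterministic and the $Z_i$ independent,
self-adjoint and centered. Let $Z'$ be Gaussian with the same mean and covariance. Put
$$\sigma^2=\|\E(Z-Z_0)^2\|,\quad
\sigma_*^2=\sup_{|x|=|y|=1}\E|\langle x,(Z-Z_0)y\rangle|^2,\quad
\bar R^2=\E\max_i\|Z_i\|^2.$$
If $\bar R\log^3d\le\sigma$, then the expected Hausdorff distance between the spectra
of $Z$ and $Z'$ is at most
$C(\sigma_*\sqrt{\log d}+\bar R^{1/6}\sigma^{5/6}\log d)$.

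Apply this to $Z=\big(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\big)$. Here
$\sigma^2\to c$, $\sigma_*\le2\eps$ and $\bar R=O(\eps\sqrt{\log N})$, so the bound
tends to zero. The distance from $0$ to the spectrum of $Z$ is $\sqrt{\lambda_1}$.
The lower bound therefore follows from case (a) of Lemma \ref{noout}.
\end{proof}

\subsection{Remarks on the deterministic asymptotics}
\begin{enumerate}
\item For $k=1$, the relative increment of $M_n$ is close to
$\eps^2(\zeta_n-\zeta_{n-1})^2$, so the inverse differentiates its own noise. For iid
Gaussian $\zeta_n$, the sum of $N$ such squared differences has mean $2N$ and variance
about $12N$. This is the source of the constants $2$ and $6$ in both theorems.
\item Subgaussian tails are used in an essential way in Lemma \ref{mom}. We have not
determined the weakest moment condition under which Theorem \ref{det} holds.
\end{enumerate}

\section{Random asymptotics}\label{secran}

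The process $Y_k$ is a continuous local martingale such that
\begin{equation}\label{br}
d\langle\Tr(JY_k)\rangle=2\Tr\big((JY_k)^2\big)\,dt
\quad\text{for every symmetric }J.
\end{equation}
Its coefficients are locally Lipschitz on the open cone of positive definite
matrices. It never leaves this cone, because $\Tr Y_k$ is a positive local martingale
and $\log\det Y_k$ is a Brownian motion with constant drift. So \eqref{br} and the
initial value determine its law. It follows that the dynamics are invariant under
$Y\mapsto UYU^*$ for invertible $U$, and that a $j\times j$ principal corner of $Y_k$
is a copy of $Y_j$.

\begin{lemma}\label{diff}
Suppose that $N\eps^4\to\theta\in(0,\infty)$. For fixed $k$, the matrix
$e^{-2c_N-6\theta}M_N$ converges in law to $Y_k(6\theta)$. Also,
$\E\Tr B\le(1+o(1))e^{2c_N+6\theta}$.
\end{lemma}

\begin{proof}
By \eqref{diag},
$$\alpha:=\E d_n^{-2}=1+3\eps^2+O(\eps^3),\qquad
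\alpha':=\E\,\delta_n^2d_n^{-2}=\eps^2+O(\eps^3).$$
From \eqref{rec} we get
\begin{align*}
\E_{n-1}M_n&=(1+\alpha\eps^2)M_{n-1}+\alpha S_{n-1}S_{n-1}^*,\\
\E_{n-1}S_nS_n^*&=\alpha\eps^2M_{n-1}+\alpha'S_{n-1}S_{n-1}^*.
\end{align*}
Let $\rho$ be the Perron eigenvalue of this $2\times2$ system and $(1,a)$ its left
eigenvector. Then $\rho=1+\alpha\eps^2(1+a)$ and $a=\alpha/(\rho-\alpha')$. Solving,
$$a=1+2\eps^2+O(\eps^3),\qquad\log\rho=2\eps^2+6\eps^4+O(\eps^5).$$
Thus $\rho^N\sim e^{2c_N+6\theta}$, and $Z_n=\rho^{-n}(M_n+aS_nS_n^*)$ is a positive
definite martingale with $Z_0=I_k$. For $k=1$ this gives
$1+\E\Tr B=\E M_N\le\rho^N$.

Stop the martingale when its trace first exceeds $R$. This happens with probability
at most $k/R$, so it suffices to work up to that time for each fixed $R$. Below,
$O(\cdot)$ refers to every $L^p$ norm, uniformly in $n$ up to the stopping time. We
have $\zeta_n,\beta_n=O(1)$, as in the proof of Lemma \ref{logdet}. Put
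$P_n=\rho^{-n}M_n$. Then $Z_n-P_n$ and $P_n-P_{n-1}$ are $O(\eps^2)$. Since
$Z_n-Z_{n-1}=Z_n-\E_{n-1}Z_n$, formula \eqref{rec} gives
$$Z_n-Z_{n-1}=\eps^2P_{n-1}^{1/2}\Big(2(\zeta_n\zeta_n^*-I)-\zeta_n\beta_{n-1}^*
-\beta_{n-1}\zeta_n^*+O(\eps)\Big)P_{n-1}^{1/2}.$$
In particular, the fourth moments of the increments sum to $O(N\eps^8)=o(1)$.

The coefficient of $\xi_{ni}$ in $\zeta_n$ has norm at most
$|M_{i-1}^{-1/2}u_i|$, and
$$\E\max_{i\le N}|M_{i-1}^{-1/2}u_i|^8\le CN\eps^8\to0.$$
The squared norms of these coefficients sum to at most $k$. Hence the third and
fourth conditional cumulants of $\zeta_n$ tend to zero in $L^2$, uniformly in $n$. For
symmetric $J$, put $J_n=P_n^{1/2}JP_n^{1/2}$. The conditional variance of
$\Tr(J(Z_n-Z_{n-1}))$ is then
$$\eps^4\big(8\Tr J_{n-1}^2+4|J_{n-1}\beta_{n-1}|^2+o(1)\big),$$
with the error measured in $L^1$.

By \eqref{rec},
$P_{n-1}^{1/2}\beta_{n-1}=P_{n-2}^{1/2}\zeta_{n-1}+O(\eps)$. Therefore
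$$|J_{n-1}\beta_{n-1}|^2=|J_{n-2}\zeta_{n-1}|^2+O(\eps).$$
The variables $|J_{n-2}\zeta_{n-1}|^2-\Tr J_{n-2}^2$ are martingale differences of
size $O(1)$. By Doob's inequality, their partial sums contribute only
$O(\eps^4\sqrt N)$. So the predictable quadratic variation of $\Tr(JZ_n)$ is
$$12\eps^4\sum_{i<n}\Tr\big((JZ_i)^2\big)+o(1),$$
in probability and uniformly in $n$.

The usual martingale problem argument \cite[\S7.4]{EK} now applies on the time scale
$t=6n\eps^4$. The bounds on the increments and the quadratic variation give
tightness, and every limit point is a continuous local martingale starting at $I_k$
and satisfying \eqref{br}. Hence $Z_N$, and with it $P_N$, converges in law to
$Y_k(6\theta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ran}}]
Let $N\eps^4\to\theta=t/6$, and put $x_j=e^{-2c_N-6\theta}b_j$. By rotation invariance
of $G$,
$$L:=\frac{e^{-2c_N-6\theta}}k(M_N-I_k)=\frac1k\sum_jx_j\tilde g_j\tilde g_j^*,$$
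where the $\tilde g_j$ are iid standard Gaussian vectors in $\R^k$, independent of
$A$. The nonzero eigenvalues of $L$ are those of the matrix
$(\sqrt{x_ix_j}\,\langle\tilde g_i,\tilde g_j\rangle/k)_{i,j}$. Given $A$, the
expected squared Hilbert--Schmidt distance from this matrix to
$\operatorname{diag}(x_j)$ is at most $\frac2k(\sum_jx_j)^2$. Weyl's inequality and
Lemma \ref{diff} give
$$\limsup_{N\to\infty}\ \E\max_{j\le k}|\ell_j(L)-x_j|\le\sqrt{2/k}.$$
For fixed $k$, $L$ converges in law to $Y_k(t)/k$. So for each $m$, the laws of
$(x_j)_{j\le m}$, indexed by $N$, and the laws of $(\ell_j(Y_k(t))/k)_{j\le m}$,
indexed by $k$, are Cauchy in the bounded Lipschitz metric and have the same limit.
This proves both convergence statements.

It remains to prove that the limit is nondegenerate. First,
\begin{equation}\label{small}
\chi_j(t)/t\to e\quad\text{in probability as }t\to0.
\end{equation}
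Indeed, let $t_m\to0$. Choose $N_m$ so large that, with $6N_m\eps^4=t_m$, we have
$c_{N_m}\ge m$ and the laws of $x_j/t_m$ and $\chi_j(t_m)/t_m$ are within $1/m$.
Theorem \ref{det} applies along this sequence and gives
$x_j\sim6ec_{N_m}\eps^2=et_m$.

Next let $0<s<t$. By invariance, $Y_k(t)$ has the law of $Y_k(s)^{1/2}Y'Y_k(s)^{1/2}$,
where $Y'$ is an independent copy of $Y_k(t-s)$. Compress this matrix to the span of
the top $j$ eigenvectors of $Y_k(s)$. The compression of $Y'$ is an independent copy
of $Y_j(t-s)$. Applying the min-max principle and letting $k\to\infty$, we find that
$\chi_j(t)$ stochastically dominates the independent product
$$\chi_j(s)\,\ell_j(Y_j(t-s)).$$
Hence $\mathbb P(\chi_j(t)=0)\le\mathbb P(\chi_j(s)=0)$, which tends to zero with $s$
by \eqref{small}. For $j=1$ the second factor is log-normal, so the law of $\chi_1(t)$
has unbounded support.
\end{proof}

\section{Asymptotic distribution of $N^2X_N^*X_N$}

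Recall that the eigenvalues of $N^2X_N^*X_N$ are $\mu_N^2\lambda_j$. At noise level
$N^{-1/2}$, the mean and the noise both shape their limiting distribution.

\begin{prop}
Suppose that $c_N\to c\in(0,\infty)$. Then the empirical distribution of
$\lambda_1,\dots,\lambda_N$ converges weakly, in probability, to the probability
measure $\nu_c$ determined by
$$\int\frac{\nu_c(d\lambda)}{\lambda+\eta}=\frac{e^{ch'(\kappa)}-1}{c},\qquad
\eta=\kappa e^{-ch'(\kappa)},\quad\kappa>0.$$
The smallest point of its support is $\Lambda(c)$.
\end{prop}

\begin{proof}
We have
$$e^{2c_N}f_N'(c_Ne^{2c_N}\eta)=1+\frac{c_N}N\sum_j\frac1{\lambda_j+\eta}.$$
The convergence in \eqref{stj} is locally uniform, and $ce^{2c}\eta=\Psi(c\kappa)$. So
the left side tends to $e^{2c+H'(c\kappa)}=e^{ch'(\kappa)}$. Since
$h'(\kappa)\sim1/\kappa$ at infinity, the limiting transform is asymptotic to
$1/\eta$, and no mass is lost. The edge of the support was identified in the proof of
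Lemma \ref{bulk}.
\end{proof}

Beyond noise level $N^{-1/4}$ we obtain only the exponential order of the small
eigenvalues.

\begin{prop}\label{prof}
Suppose that $\eps\to0$ and $c_N/\log N\to\infty$, and that $\xi$ is bounded or
$\eps\log N\to0$. If $k=k_N\ge1$ and $k\eps^2\to\kappa\in[0,\infty)$, then
$$-\frac{\log\lambda_k}{N\eps^2}\to\frac{4}{1+4\kappa+\sqrt{1+4\kappa}}
\quad\text{in probability.}$$
In particular $\lambda_1=\exp(-(2+o(1))N\eps^2)$.
\end{prop}

\begin{proof}
Let $L_k=\sum_{j\le k}\log_+b_j$. By \eqref{top} and Lemma \ref{logdet},
$$\E|L_k-Nh(k\eps^2)|\le Ck(\log N+N\eps^4)=o(kc_N)$$
whenever $k\eps^2$ is bounded. Since the $b_j$ decrease, for $k'<k<k''$ we have
$$\frac{L_{k''}-L_k}{k''-k}\le\log_+b_k\le\frac{L_k-L_{k'}}{k-k'}.$$
Take $k'=\lfloor(\kappa-\gamma)_+\eps^{-2}\rfloor$ and
$k''=\lfloor(\kappa+\gamma)\eps^{-2}\rfloor$. Letting $N\to\infty$ and then
$\gamma\to0$ gives $c_N^{-1}\log_+b_k\to h'(\kappa)>0$. Finally,
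$|\log\eps^2|\le\log N=o(c_N)$.
\end{proof}

If the law of the entries is fixed, $A$ need not be invertible. With Bernoulli
$0$--$1$ entries, for example, it is singular with high probability. For Gaussian
entries, however, Lemma \ref{geom} reduces the problem to a scalar Markov chain. This
extends the computation of \cite{VT} to nonzero means.

\begin{prop}\label{gauss}
Let the $\xi_{ij}$ be standard Gaussians in $\F=\R$ or $\mathbb C$. Fix $k\ge1$ and
$\mu_N/\sigma_N=m>0$. Consider the Markov chain
$$a\longmapsto m^2+\dist\big(\mathbf v,\F(\mathbf v+g)\big)^2$$
on $[m^2,\infty)$, where $\mathbf v\in\F^{k+1}$ has $|\mathbf v|^2=a$ and $g$ is an
independent standard Gaussian vector. It has a unique invariant law, and with $a$
drawn from that law,
$$-\frac1N\log(\lambda_1\cdots\lambda_k)\to
\Gamma_k:=\E\log|\mathbf v+g|^2-\E\log|m+\xi_{11}|^2>0$$
in probability. If $\F=\mathbb C$ and $k=1$, the chain is
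$a\mapsto m^2+\min(\mathcal E,Ua)$, where $\mathcal E$ is standard exponential and $U$
is an independent uniform variable on $[0,1]$.
\end{prop}

\begin{proof}
We no longer condition on the diagonal. The vectors $(-\zeta_n,\xi_{nn})$ are standard
Gaussian and independent of the earlier rows. By Lemma \ref{geom}, $m^2(1+y_n)$ is the
stated chain. Split $g$ into its components $g_\parallel\in\F$ along $\mathbf v$ and
$g_\perp$ orthogonal to it. The squared distance $y$ in the statement satisfies
$$\frac1y=\frac1a+\frac{|1+g_\parallel/\sqrt a|^2}{|g_\perp|^2}.$$
Restricting to $|g_\parallel|\le m/2$ shows that the density of $1/y$ is bounded below
on $[2m^{-2},3m^{-2}]$, uniformly in $a\ge m^2$. So the chain satisfies Doeblin's
condition. Since $y\le|g|^2$, the logarithms in $\Gamma_k$ are integrable. The ergodic
theorem gives $N^{-1}\log\det M_N\to\Gamma_k$.

By Lemma \ref{avg}, $N^{-1}\log_+b_k\to\Gamma_k-\Gamma_{k-1}$ for every $k$, where
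$\Gamma_0=0$. These limits are nonnegative and nonincreasing in $k$. Moreover
$\Gamma_k\to\infty$, because $\E\log|\mathbf v+g|^2\ge\E\log|g|^2$. So all the limits
are positive, and $\log_+$ may be replaced by $\log$.

Finally let $\F=\mathbb C$ and $k=1$. For a uniformly random unit vector $u\in\mathbb
C^2$, the quantity $y=\dist(\mathbf v,\mathbb Cu)^2$ is uniform on $[0,a]$. Relative
to the uniform law on lines, the line through $\mathbf v+g$ has density
$$\frac1\pi\int_{\mathbb C}|z|^2e^{-|zu-\mathbf v|^2}\,d^2z=e^{-y}(1+a-y).$$
Integrating gives $\mathbb P(y>t)=e^{-t}(1-t/a)$ for $0\le t\le a$, which is the tail
of $\min(\mathcal E,Ua)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{VT} D. Viswanath and L. N. Trefethen, Condition numbers of random triangular
matrices, \emph{SIAM J. Matrix Anal. Appl.} 19 (1998).

\bibitem{DH} K. Dykema and U. Haagerup, DT-operators and decomposability of
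Voiculescu's circular operator, \emph{Amer. J. Math.} 126 (2004).

\bibitem{Ch} D. Cheliotis, Triangular random matrices and biorthogonal ensembles,
arXiv:1404.4730.

\bibitem{PY} J. E. Pascoe and T. Yadav, Macroscale behavior of random lower triangular
matrices, arXiv:2104.02707.

\bibitem{Jo} K. Johansson, Determinantal processes with number variance saturation,
\emph{Comm. Math. Phys.} 252 (2004).

\bibitem{ABK} G. Akemann, Z. Burda and M. Kieburg, From integrable to chaotic systems:
universal local statistics of Lyapunov exponents, \emph{EPL} 126 (2019).

\bibitem{LWW} D.-Z. Liu, D. Wang and Y. Wang, Lyapunov exponent, universality and
phase transition for products of random matrices, \emph{Comm. Math. Phys.} 399 (2023).

\bibitem{Ahn} A. Ahn, Extremal singular values of random matrix products and Brownian
motion on $\mathsf{GL}(N,\mathbb C)$, arXiv:2201.11809.

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix
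concentration inequalities and free probability, \emph{Invent. Math.} 234 (2023).

\bibitem{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix
concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024); arXiv:2201.05142.

\bibitem{GH} A. Guionnet and J. Husson, Large deviations for the largest eigenvalue of
Rademacher matrices, \emph{Ann. Probab.} 48 (2020).

\bibitem{OV} G. Olshanski and A. Vershik, Ergodic unitarily invariant measures on the
space of infinite Hermitian matrices, \emph{Amer. Math. Soc. Transl. Ser. 2} 175 (1996).

\bibitem{Ba} A. Barvinok, Polynomial time algorithms to approximate permanents and
mixed discriminants within a simply exponential factor, \emph{Random Structures
Algorithms} 14 (1999).

\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian
concentration, \emph{Electron. Commun. Probab.} 18 (2013).

\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization
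and Convergence}, Wiley, 1986.

\end{thebibliography}

\end{document}
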